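# Minimax Rates for Binary Classification with Confidence Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

In *confidence-difference (ConfDiff) classification*, a learner receives $n$ unlabeled pairs, each annotated with the difference between two class posterior probabilities. For a model class of complexity $d$, existing estimation error bounds are of order $\sqrt{d/n}$, as with hard labels. This paper shows that faster learning is possible without margin or smoothness assumptions. For any bounded loss and any class of at most $2^d$ models, we obtain estimation error $O(A^{1/4}\sqrt{d/n}+(d/n)^{2/3}+n^{-1/2})$, where $A$ is the unknown approximation error. The bound extends to infinite classes and noisy annotations, and it is minimax optimal up to an iterated logarithm. For the 0-1 loss and $A=0$, we determine the minimax rate up to constants. It is $(d/n)^{2/3}(\ln\ln(n/d))^{-1/3}+n^{-1/2}$ in general, and $(d/n)^{3/4}+n^{-1/2}$ if the posterior has no atom at $1/2$. Minimizing the usual unbiased risk estimator attains neither rate.

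## 1 Introduction

A soft label reports the probability that an instance is positive, and is more informative than a hard label [5]. Since annotators may find comparisons easier than absolute probabilities, Wang et al. [1] introduced ConfDiff classification, in which only the difference between the soft labels of two random instances is observed. They constructed an unbiased risk estimator and bounded the estimation error of its minimizer by a Rademacher complexity. For a class of complexity $d$, their bound is of order $\sqrt{d/n}$.

Later work has developed the same approach. Dai et al. [2] added consistency regularization and analyzed the resulting estimation error. Tate et al. [3] combined confidence difference with similarity confidence and obtained a bound of the same Rademacher order. A 2026 survey [4] presents the bound of [1] as the optimal parametric rate. To our knowledge, neither a bound of smaller order nor a minimax lower bound has been given for ConfDiff data.

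This leaves open how informative such data are. When the class contains a Bayes classifier, hard labels give the rate $\sqrt{d/n}$, whereas soft labels give $d/n$. A confidence difference can be noiseless, but the pairs are disjoint and the posterior is arbitrary, so individual soft labels cannot in general be recovered. We show that its value lies strictly between these two cases (Table 1).

**Table 1.** Worst-case expected 0-1 excess risk for classes of $2^d$ classifiers containing a Bayes classifier. Here $\eta(x)=p(y=+1\mid x)$ and $L(s)=\ln\ln(s+16)$.

| Supervision and method | Rate |
|---|---|
| Hard labels, minimax [6] | $\Theta(\sqrt{d/n})$ |
| ConfDiff, unbiased risk minimization ([1] and Theorem 6) | $\Theta(\sqrt{d/n})$ |
| **ConfDiff, minimax** | $\Theta\big((d/n)^{2/3}L(n/d)^{-1/3}+n^{-1/2}\big)$ |
| **ConfDiff, minimax when $\mathbb P(\eta=1/2)=0$** | $\Theta\big((d/n)^{3/4}+n^{-1/2}\big)$ |
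| Soft labels (Section 2.2) | $O(d/n)$ |

The main idea is the following. If two good classifiers rarely disagree, their risks are easy to compare. If they often disagree, then $\eta$ is close to $1/2$ on most of their disagreement region. A pair with one member in this region then nearly reveals the soft label of its other member. We call such a region an *anchor*.

Several ingredients have precedents. Fast rates usually come from margin conditions [6]. Bousquet and Zhivotovskiy [7] avoided these by abstaining where nearly optimal classifiers disagree, whereas we use such regions as reference points. Li et al. [8] proved bounds that improve with the best risk in the class for learning from label proportions. Ours improve with the approximation error, even when the Bayes risk is large. Comparisons are also known to help in active learning [9], where the learner chooses the pairs. Selecting a model through estimated risk differences is a standard device [10], as are the methods of Assouad and Le Cam [11] used in our lower bounds.

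This paper makes three contributions.

- We construct an anchored estimator of risk differences and derive an improved estimation error bound for every bounded loss. We also quantify the effects of annotation noise and an inaccurate class prior.
- For the 0-1 loss and a class containing a Bayes classifier, we give a screening approach that attains both minimax rates in Table 1.
- We prove the corresponding lower bounds for all learners, and show that unbiased risk minimization is suboptimal.

## 2 Preliminaries

This section fixes notation and recalls the guarantees for soft labels and ConfDiff data. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ is an absolute constant that may change between occurrences. We take $n\ge4$ and $\delta\in(0,1)$, and assume the usual measurability of suprema.

### 2.1 Binary Classification

Let $\mathcal X$ be a Euclidean space, let $y\in\{+1,-1\}$, and put $\pi_+=\mathbb E\eta(x)$. Models take values in a set $\mathcal V\subseteq\mathbb R$. The loss $\ell:\mathcal V\times\{\pm1\}\to[0,1]$ is arbitrary; other bounded losses can be rescaled. Write

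$$r_g(x)=\eta(x)\ell(g(x),+1)+(1-\eta(x))\ell(g(x),-1),\qquad R(g)=\mathbb E r_g(x).$$

Let $r_{\rm B}(x)$ be the infimum of this conditional risk over predictions in $\mathcal V$, and let $\mathcal E(g)=\mathbb E[r_g-r_{\rm B}]$. For a class $\mathcal G$ with risk minimizer $g^*$, the *approximation error* is $A=\mathcal E(g^*)$. Since $r_g\ge r_{\rm B}$ pointwise,

$$\mathbb E|r_g-r_{g'}|\le\mathcal E(g)+\mathcal E(g').\tag{1}$$

### 2.2 Binary Classification with Soft Labels

Consider the 0-1 loss with $|\mathcal G|\le2^d$ and $A=0$. Given soft labels, one can discard every $g$ with $g(x_i)(2\eta(x_i)-1)<0$ for some $i$. The classifier $g^*$ survives. By a union bound, with probability at least $1-\delta$ every survivor has excess risk $O((d+\ln(1/\delta))/n)$.

### 2.3 Confidence-Difference Classification

**Definition 1 (ConfDiff data [1]).** The sample consists of $n$ independent copies of $(x,x',c)$, where $x$ and $x'$ are independent draws from the marginal distribution and $c=\eta(x')-\eta(x)$. The prior $\pi_+$ is known.

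The unbiased risk estimator $\widehat R_{\rm CD}(g)$ of [1] is the average of two soft-label empirical risks. One assigns confidence $\pi_+-c$ to $x$, and the other assigns $\pi_++c$ to $x'$. For an $L_\ell$-Lipschitz loss, Theorem 3 of [1] states that its minimizer satisfies

$$R(\widehat g_{\rm CD})-R(g^*)\le8L_\ell\mathfrak R_n(\mathcal G)+4\sqrt{\frac{\ln(2/\delta)}{2n}}\tag{2}$$

with probability at least $1-\delta$, where $\mathfrak R_n$ is the Rademacher complexity.

## 3 The Proposed Approach

We first estimate differences of risks and use these estimates to select a classifier. We then study robustness and sharpen the rate for well-specified classes. Throughout, $N=\lfloor n/2\rfloor$, and $P_1,P_2$ denote averages over two disjoint blocks of $N$ triples.

### 3.1 Anchored Risk-Difference Estimator

Suppose that $|\mathcal G|\le2^d$ with $1\le d\le n$. For an ordered pair $u=(g,g')$, define the known functions

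$$\alpha_u=\ell(g,-1)-\ell(g',-1),\qquad\beta_u=\ell(g,+1)-\ell(g',+1)-\alpha_u,\qquad w_u=|\beta_u|/2.$$

Then $D_u:=r_g-r_{g'}=\alpha_u+\eta\beta_u$, and our target is $\Delta_u=\mathbb ED_u$. Let $\theta_u(x)$ be the point of $[0,1]$ nearest to $-\alpha_u(x)/\beta_u(x)$, with $\theta_u=0$ where $\beta_u=0$. Because $\eta\in[0,1]$,

$$w_u|\eta-\theta_u|\le|D_u|/2.\tag{3}$$

For the 0-1 loss, $w_u$ is the indicator of $\{g\ne g'\}$, and $\theta_u=1/2$ on that set.

**Choosing anchors.** On the first block, compute $\widehat m_u=P_1w_u(x)$ and $P_1S_u$, where

$$S_u=w_u(x)w_u(x')\big(c-\theta_u(x')+\theta_u(x)\big)^2.$$

Say that $u$ has *level* $j\ge0$ if $2^{-j-1}<\widehat m_u\le2^{-j}$. In each nonempty level, choose one pair minimizing $P_1S_u$. This pair is the anchor for all pairs of that level.

**Imputing confidence.** For an anchor $a$, define

$$P_2^af=\frac{P_2[w_a(x')f]}{P_2w_a(x')},\qquad\widehat\kappa_a=\pi_+-P_2^a[\theta_a(x')-c].$$

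The plain and anchored estimates for a pair $u$ with anchor $a$ are

$$\widehat\Delta_u^0=P_2\big[\alpha_u(x)+\beta_u(x)(\pi_+-c)\big],\qquad
\widehat\Delta_u^1=P_2^a\big[\alpha_u(x)+\beta_u(x)(\theta_a(x')-c+\widehat\kappa_a)\big].$$

**Combining the estimates.** Let $\widehat\Delta_u$ be the projection of $\widehat\Delta_u^1$ onto

$$[\widehat\Delta_u^0-\lambda_u,\ \widehat\Delta_u^0+\lambda_u],\qquad\lambda_u=6\sqrt{\widehat m_ud/N}.$$

If $\widehat m_u=0$ or $P_2w_a(x')=0$, set $\widehat\Delta_u=\widehat\Delta_u^0$.

**Theorem 1.** *With probability at least $1-\delta$, every $u=(g,g')\in\mathcal G^2$ satisfies*

$$|\widehat\Delta_u-\Delta_u|\lesssim\big(\mathcal E(g)+\mathcal E(g')\big)^{1/4}\sqrt{\frac dn}+\Big(\frac dn\Big)^{2/3}+\sqrt{\frac{\ln(2/\delta)}n}.$$

The last term is free of $d$ because only one offset $\widehat\kappa_a$ is estimated per level.

### 3.2 Estimation Error Bound

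Choose

$$\widehat g\in\arg\min_{g\in\mathcal G}\max_{g'\in\mathcal G}\widehat\Delta_{(g,g')}.\tag{4}$$

This rule uses neither $A$ nor $\delta$. Our main upper bound is as follows.

**Theorem 2.** *For every distribution, with probability at least $1-\delta$,*

$$R(\widehat g)-R(g^*)\lesssim A^{1/4}\sqrt{\frac dn}+\Big(\frac dn\Big)^{2/3}+\sqrt{\frac{\ln(2/\delta)}n}.\tag{5}$$

At fixed confidence, (5) is always $O(\sqrt{d/n})$. It is of smaller order whenever $A\to0$, $d\to\infty$ and $d/n\to0$, which is the usual regime for a model that grows with the sample. For example, if $A=0$ and $d=n^{1/4}$, the rate improves from $n^{-3/8}$ to $n^{-1/2}$.

**Infinite classes.** Call $\mathcal G'\subseteq\mathcal G$ an *$s$-cover* on a sequence of instances if, for each $g\in\mathcal G$, some $g'\in\mathcal G'$ makes the average of $\max_y|\ell(g(x),y)-\ell(g'(x),y)|$ at most $s$.

**Corollary 1.** *Suppose that $\mathcal G$ has an $s$-cover of size at most $2^d$ on every sequence of at most $n$ instances, where $1\le d\le n/2$. Choose such a cover on $x_1,\dots,x_N$, and apply (4) to it using the remaining triples. Then (5) holds with $s$ added to its right-hand side.*

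For the 0-1 loss and VC dimension $V$, Sauer's lemma permits $s=0$ and $d=V\log_2(en/V)$. For an $L_\ell$-Lipschitz loss and a class of pseudo-dimension $V$ bounded by $C_g$, Haussler's bound [12] permits $s=V/n$ and $d\lesssim V\ln(e+L_\ell C_gn/V)$. One can also retain the guarantee (2) by comparing $\widehat g$ with $\widehat g_{\rm CD}$ on held-out data. By Hoeffding's inequality, this costs $O(\sqrt{\ln(2/\delta)/n})$.

### 3.3 Robustness of the Estimator

Suppose now that the procedure uses a fixed $\bar\pi_+\in[0,1]$ in place of $\pi_+$. Suppose also that the i.i.d. triples have $c\in[-1,1]$ and

$$c=\eta(x')-\eta(x)+\xi,\qquad\mathbb E[\xi\mid x,x']=0,\qquad\mathbb E[\xi^2\mid x,x']\le\sigma^2\le1.\tag{6}$$

**Theorem 3.** *In this setting, Theorems 1 and 2 hold with $\sigma\sqrt{d/n}+|\bar\pi_+-\pi_+|$ added to their right-hand sides.*

The procedure does not need to know $\sigma$. The improvement therefore persists under small unbiased annotation noise.

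### 3.4 Screening Approach

We next consider $\{\pm1\}$-valued classifiers and the 0-1 loss. The class may be infinite, provided that it realizes at most $2^d$ patterns on any $2n$ instances, with $1\le d\le n$. Put $\varepsilon=32\max\{d,\ln n\}/N$. For $B\subseteq\mathcal X$ with $P_1(x\in B)>0$, define

$$\widehat F_B^y(s)=\frac{P_1(x\in B,\ -yc>s)}{P_1(x\in B)},\qquad\zeta_B=2\sqrt{\frac{\varepsilon}{P_1(x\in B)}}.$$

The classifier $\widetilde g$ is obtained in four steps.

1. **Order test.** Discard $g$ if $c\,(g(x')-g(x))<0$ for some triple in the first block.
2. **Tail test.** Discard $g$ if, for some $g'\in\mathcal G$, $y\in\{\pm1\}$ and $s\in\mathbb R$, the sets $B=\{g=-y,g'=y\}$ and $B'=\{g=y,g'=-y\}$ have positive empirical mass and
$$\sqrt{\widehat F_B^y(s)}-\sqrt{\widehat F_{B'}^y(s)}>\zeta_B+\zeta_{B'}.$$
3. **Grouping.** Group the survivors by $\lfloor P_1(g(x)=+1)/\sqrt\varepsilon\rfloor$. From each nonempty group, keep a minimizer of $\widehat R^0(g)=\frac12-P_1[g(x)(\pi_+-\frac12-c)]$.
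4. **Selection.** Apply (4) to the kept classifiers using the second block, with $d$ replaced by the base-2 logarithm of their number. If only one was kept, return it. If none was kept, return any classifier.

**Theorem 4.** *For the data of Definition 1, if $A=0$, then*

$$\mathbb E\,\mathcal E(\widetilde g)\lesssim\frac{(d/n)^{2/3}}{L(n/d)^{1/3}}+\frac1{\sqrt n}.$$

*If also $\mathbb P(\eta=1/2)=0$, the same classifier satisfies $\mathbb E\,\mathcal E(\widetilde g)\lesssim(d/n)^{3/4}+n^{-1/2}$.*

## 4 Lower Bounds

This section shows how far the preceding rates are optimal. We use $\ell(z,y)=(1-yz)/2$ for $z\in[-1,1]$. This is the 0-1 loss for binary predictions and half the hinge loss in general.

### 4.1 Minimax Lower Bounds

Say that $\mathcal G$ *shatters $d$ balls* if, for some $d$ disjoint balls, every assignment of constant signs to the balls is realized in $\mathcal G$. Halfspaces in $\mathbb R^{d-1}$ are one example. Another is the class $\mathcal G_d$ containing just one classifier for each of the $2^d$ assignments.

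Let $\mathcal P_{\bar A}$ consist of the distributions with $\pi_+=1/2$ and $A\le\bar A$. Let $\mathcal P_0^\circ$ consist of those in $\mathcal P_0$ with $\mathbb P(\eta=1/2)=0$. Define

$$\mathfrak M(\mathcal P)=\inf_{\widehat g}\sup_{p\in\mathcal P}\big(\mathbb ER(\widehat g)-R(g^*)\big),$$

where learners may be randomized and may return functions outside $\mathcal G$.

**Theorem 5.** *Suppose that $\mathcal G$ shatters $d$ balls, with $4\le d\le n$. Then, for $0<\bar A\le1$,*

$$\mathfrak M(\mathcal P_0^\circ)\gtrsim(d/n)^{3/4}+n^{-1/2},\tag{7}$$

$$\mathfrak M(\mathcal P_0)\gtrsim\frac{(d/n)^{2/3}}{L(n/d)^{1/3}}+n^{-1/2},\tag{8}$$

$$\mathfrak M(\mathcal P_{\bar A})\gtrsim\Big(\frac{\bar A}{L(1/\bar A)}\Big)^{1/4}\sqrt{\frac dn}+\frac{(d/n)^{2/3}}{L(n/d)^{1/3}}+n^{-1/2}.\tag{9}$$

*If the supremum also ranges over noise satisfying (6), then $\sigma\sqrt{d/n}$ can be added to each bound.*

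For $\mathcal G_d$, bounds (7) and (8) match Theorem 4, including the iterated logarithm. For every $\bar A$, bound (9) matches Theorem 2 within a factor $O(L(n/d)^{1/3})$.

### 4.2 Suboptimality of Unbiased Risk Minimization

**Theorem 6.** *Let $\mathcal G=\mathcal G_d$, $d\ge4$ and $n\ge Cd$. Some distribution in $\mathcal P_0^\circ$ gives $\mathbb E\,\mathcal E(\widehat g_{\rm CD})\gtrsim\sqrt{d/n}$.*

Hence the faster rates cannot be obtained by a sharper analysis of $\widehat g_{\rm CD}$.

## 5 Conclusion

Using disagreement regions as anchors improves the estimation error of ConfDiff classification for every bounded loss when the approximation error is small. For well-specified classes under the 0-1 loss, matching bounds place confidence difference strictly between hard and soft labels. It remains open whether a training objective that is efficient for large models can attain these rates.

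## A Proof of Theorem 1

We work in the setting of Section 3.3, which also proves the corresponding part of Theorem 3. In this appendix, put

$$t=\ln(2/\delta),\qquad\varepsilon=\frac{2d+t+3}N,\qquad\chi=\sqrt{t/N}+|\bar\pi_+-\pi_+|.$$

Since $|\widehat\Delta_u-\Delta_u|\le C$ always, we may assume $\varepsilon\le1$. Let $\Lambda_u=\mathbb E|D_u|\le1$, $m_u=\mathbb Ew_u$ and $Z_u=\eta-\theta_u$. When $m_u>0$, let

$$\kappa_u=\frac{\mathbb E[w_uZ_u]}{m_u},\qquad v_u=\frac{\mathbb E[w_u(Z_u-\kappa_u)^2]}{m_u}.$$

Almost surely, every pair that has a level has $m_u>0$. By (3), the bound $|Z_u|\le1$, and the independence of $x$ and $x'$,

$$m_uv_u\le\Lambda_u/2,\qquad2m_u^2v_u\le\mathbb ES_u\le2m_u^2v_u+m_u^2\sigma^2.\tag{10}$$

For a pair $u$ with anchor $a$, define

$$f_u=w_a(x')\big[D_u(x)-\Delta_u+\beta_u(x)(\kappa_a-Z_a(x')-\xi)\big],$$

$$o_a=w_a(x')\big[\pi_+-\eta(x)+Z_a(x')-\kappa_a+\xi\big].$$

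Conditionally on the first block, both have mean zero and are bounded by absolute constants.

Bernstein's inequality states that, for a fixed bounded $f$, with probability at least $1-2e^{-N\varepsilon}$,

$$|P_if-\mathbb Ef|\le\sqrt{2\operatorname{Var}(f)\varepsilon}+\|f\|_\infty\varepsilon.\tag{11}$$

If $0\le f\le4$, this implies

$$\tfrac12\mathbb Ef-C\varepsilon\le P_if\le2\mathbb Ef+C\varepsilon.\tag{12}$$

For every $u$, apply (11) on the first block to $w_u(x)$ and $S_u$. Conditionally on that block, apply it on the second block to

$$D_u(x),\quad\beta_u(x)(\mathbb E[c\mid x]-c),\quad w_a(x'),\quad w_a(x')|\beta_u(x)|,\quad f_u,$$

omitting the last three if $u$ has no anchor. The total failure probability is at most $14\cdot4^de^{-N\varepsilon}\le\delta/2$.

For the anchor of level $j$, also apply (11) to $o_a$, with $\varepsilon_j=(t+j+2)/N$ in place of $\varepsilon$. These failure probabilities sum to at most $\delta/2$. The following lemmas hold on the event that all these inequalities are valid.

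**Lemma 1.** *For every $u$, $\ |\widehat\Delta_u^0-\Delta_u|\le\lambda_u+C(\sqrt{\Lambda_u\varepsilon}+\varepsilon+\chi)$.*

*Proof.* Since $\mathbb E[c\mid x]=\pi_+-\eta(x)$,

$$\widehat\Delta_u^0-\Delta_u=(P_2D_u-\Delta_u)+P_2\big[\beta_u(\mathbb E[c\mid x]-c)\big]+(\bar\pi_+-\pi_+)P_2\beta_u.$$

For the first term, use (11) and $\mathbb ED_u^2\le\Lambda_u$. The third term is at most $2\chi$ in absolute value. The summand of the second has mean zero and variance at most $\mathbb E\beta_u^2\le4m_u$. By (12), $m_u\le2\widehat m_u+C\varepsilon$. Its absolute average is therefore at most

$$4\sqrt{\widehat m_u\varepsilon}+C\varepsilon\le\lambda_u+4\sqrt{(t+3)/N}+C\varepsilon.\qquad\square$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, if $\mu:=\widehat m_u\ge C_0\varepsilon^{1/3}$, then $\widehat\Delta_u^1$ is defined and*

$$|\widehat\Delta_u^1-\Delta_u|\lesssim\sqrt{\Lambda_u\varepsilon/\mu}+\varepsilon/\mu+\sigma\sqrt\varepsilon+\chi.$$

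*Proof.* The pair $u$ and its anchor $a$ have the same level $j$. For large $C_0$, inequality (12) gives $m_u\asymp m_a\asymp P_2w_a(x')\asymp\mu$. Substituting $\theta_a(x')-c=\eta(x)-Z_a(x')-\xi$ yields

$$\widehat\Delta_u^1-\Delta_u=\frac{P_2f_u}{P_2w_a(x')}+(\widehat\kappa_a-\kappa_a)P_2^a\beta_u(x).\tag{13}$$

By the choice of anchor, $P_1S_a\le P_1S_u$. Hence (10) and (12) give

$$\mu^2v_a\lesssim\mathbb ES_a\lesssim\mathbb ES_u+\varepsilon\lesssim\mu\Lambda_u+\mu^2\sigma^2+\varepsilon.$$

Using independence and $w_a^2\le w_a$, we obtain

$$\mathbb Ef_u^2\le3m_a\Lambda_u+12m_am_u(v_a+\sigma^2)\lesssim\mu\Lambda_u+\mu^2\sigma^2+\varepsilon.$$

By (11), the first term of (13) is thus $O(\sqrt{\Lambda_u\varepsilon/\mu}+\sigma\sqrt\varepsilon+\varepsilon/\mu)$.

For the second term, (12) gives $P_2[w_a(x')|\beta_u(x)|]\lesssim\mu^2+\varepsilon\lesssim\mu^2$. Thus $|P_2^a\beta_u(x)|\lesssim\mu$. Moreover,

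$$\widehat\kappa_a-\kappa_a=\bar\pi_+-\pi_++\frac{P_2o_a}{P_2w_a(x')},\qquad\mathbb Eo_a^2\lesssim\mu\le2^{-j}.$$

The second term of (13) is therefore $O(|\bar\pi_+-\pi_+|+\sqrt{2^{-j}\varepsilon_j}+\varepsilon_j)$. This is $O(\chi)$, because $2^{-j}(t+j+2)\lesssim t$, $t\le N$, and $j\le\log_2(1/\mu)\le\log_2N$. $\square$

*Proof of Theorem 1.* Note that $\lambda_u\le6\sqrt{\widehat m_u\varepsilon}$. If $\widehat m_u<C_0\varepsilon^{1/3}$, then $\lambda_u\lesssim\varepsilon^{2/3}$, and Lemma 1 gives (14) below.

Otherwise, projection onto an interval is a contraction, so Lemma 1 gives

$$|\widehat\Delta_u-\Delta_u|\le\min\{2\lambda_u,|\widehat\Delta_u^1-\Delta_u|\}+C(\sqrt{\Lambda_u\varepsilon}+\varepsilon+\chi).$$

Apply Lemma 2 together with

$$\min\{\sqrt{\mu\varepsilon},\sqrt{\Lambda_u\varepsilon/\mu}\}\le\Lambda_u^{1/4}\sqrt\varepsilon,\qquad\min\{\sqrt{\mu\varepsilon},\varepsilon/\mu\}\le\varepsilon^{2/3}.$$

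In both cases,

$$|\widehat\Delta_u-\Delta_u|\lesssim(\Lambda_u^{1/4}+\sigma)\sqrt\varepsilon+\varepsilon^{2/3}+\chi.\tag{14}$$

The theorem follows from (1), $\varepsilon\lesssim(d+t)/n$ and $t\le n$. $\square$

## B Proofs of Theorems 2 and 3

Let $e(g)=R(g)-R(g^*)\ge0$, so that $\mathcal E(g)+\mathcal E(g^*)=2A+e(g)$. Young's inequality gives $Ce(g)^{1/4}\sqrt{d/n}\le e(g)/2+C'(d/n)^{2/3}$. On the event of Appendix A, every $g$ therefore satisfies

$$\widehat\Delta_{(g,g^*)}\ge e(g)/2-\Gamma,\qquad\widehat\Delta_{(g^*,g)}\le-e(g)/2+\Gamma,$$

where $\Gamma=C[(A^{1/4}+\sigma)\sqrt{d/n}+(d/n)^{2/3}+\chi]$. By (4),

$$e(\widehat g)/2-\Gamma\le\max_{g'}\widehat\Delta_{(\widehat g,g')}\le\max_{g'}\widehat\Delta_{(g^*,g')}\le\Gamma.$$

Hence $e(\widehat g)\le4\Gamma$. $\square$

## C Proof of Corollary 1

We use the classical symmetrization argument. We may assume $t=\ln(2/\delta)\le n$. Put

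$$f_g(x)=\max_y|\ell(g(x),y)-\ell(g^*(x),y)|,\qquad\rho=32\big(s+(d+t+1)/N\big).$$

Consider the event that some $g$ has $P_1f_g\le s$ and $\mathbb Ef_g>\rho$. For such a $g$, Chebyshev's inequality shows that the average $P'f_g$ over $N$ new instances is at least $\rho/2$ with probability at least $1/2$.

In that case, an $s$-cover on the pooled $2N$ instances contains a $g_0$ with

$$P_1f_{g_0}\le3s,\qquad P'f_{g_0}\ge\rho/2-2s\ge\max\{9s,\rho/4\}.$$

Writing $\Sigma=P'f_{g_0}+P_1f_{g_0}$, we have $\Sigma\ge\rho/4$ and $P'f_{g_0}-P_1f_{g_0}\ge\Sigma/2$. Now swap corresponding instances of the two samples at random, keeping the cover fixed. The sum $\Sigma$ is unchanged. For each $g_0$ with $\Sigma\ge\rho/4$, Hoeffding's inequality bounds the probability of this discrepancy by $e^{-N\Sigma/8}\le e^{-N\rho/32}$. The original event thus has probability at most $2\cdot2^de^{-N\rho/32}\le\delta/2$.

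Outside this event, the chosen cover contains a model of risk at most $R(g^*)+\rho$. Apply Theorem 2 conditionally, with failure probability $\delta/2$, and use $\rho^{1/4}\sqrt{d/n}\le\rho+(d/n)^{2/3}$. $\square$

## D Proof of Theorem 4

Here $\varepsilon$ is as in Section 3.4. We may assume $\varepsilon\le2^{-64}$, since otherwise both claimed bounds exceed an absolute constant. Put $Z=\eta-1/2$. The assumption $A=0$ gives

$$g^*Z\ge0\ \text{almost surely},\qquad\mathcal E(g)=2\mathbb E[|Z|\mathbf 1\{g\ne g^*\}].$$

We use the relative Vapnik–Chervonenkis inequalities [13, Theorem 5.1]. If a family of events has shatter coefficient $S$ on $2N$ points, they imply that, with probability at least $1-\delta$, every event $E$ in the family satisfies

$$\big|\sqrt{P_1(E)}-\sqrt{\mathbb P(E)}\big|\le2\sqrt{\ln(8S/\delta)/N}.$$

Take all events of the forms

$$\{g(x)=+1\},\qquad\{c(g(x')-g(x))<0\},\qquad\{g(x)=-y,\ g'(x)=y,\ y'c>s\},$$

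with $g,g'\in\mathcal G$, $y,y'\in\{\pm1\}$ and $s\in\mathbb R$. Here $S\le6\cdot4^d(n+1)$. So, with probability at least $1-1/n$, all these events satisfy

$$\big|\sqrt{P_1(E)}-\sqrt{\mathbb P(E)}\big|\le\sqrt\varepsilon,\qquad|P_1(E)-\mathbb P(E)|\le2\sqrt{\mathbb P(E)\varepsilon}+\varepsilon.\tag{15}$$

We work on this event. Write $F_B^y(s)=\mathbb P(-yc>s\mid x\in B)$ and $T^y(s)=\mathbb P(-yZ(x')>s)$. Let $B$ be a set from the tail test with positive true and empirical mass. Applying the first inequality of (15) to the numerator and denominator of $\widehat F_B^y$ gives

$$\Big|\sqrt{\widehat F_B^y(s)}-\sqrt{F_B^y(s)}\Big|\le\zeta_B.\tag{16}$$

**Lemma 3.** *Almost surely on this event, $g^*$ passes both tests.*

*Proof.* The order test is passed because $g^*Z\ge0$. In the tail test for $g^*$, we have $yZ\le0$ on $B$ and $yZ\ge0$ on $B'$. Since $-yc=yZ(x)-yZ(x')$,

$$F_B^y(s)\le T^y(s)\le F_{B'}^y(s).$$

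Thus (16) prevents rejection. If either set has true mass zero, then (15) makes its tolerance $\zeta$ at least $2$, which also prevents rejection. $\square$

**Lemma 4.** *Let $g$ be the classifier kept from the group containing $g^*$. Then $\mathcal E(g)\lesssim\varepsilon^{2/3}L(1/\varepsilon)^{-1/3}$. If $\mathbb P(Z=0)=0$, then $\mathcal E(g)\lesssim\varepsilon^{3/4}$.*

*Proof.* Let $B_y=\{g=-y,g^*=y\}$, $m_y=\mathbb P(x\in B_y)$ and $m=m_{+1}+m_{-1}$. The grouping and (15) give $|m_{+1}-m_{-1}|\le7\sqrt\varepsilon$. Also,

$$0\ge\widehat R^0(g)-\widehat R^0(g^*)=\sum_y2y\,P_1\big[\mathbf 1_{B_y}(x)(\pi_+-\tfrac12-c)\big].$$

The population version of the last expression is $\mathcal E(g)$. Writing $c=-1+\int_{-1}^1\mathbf 1\{c>s\}\,ds$ and applying (15), we obtain

$$\mathcal E(g)\lesssim\sqrt{m\varepsilon}+\varepsilon.\tag{17}$$

If $m\le14\sqrt\varepsilon$, both claims follow. Assume from now on that $m>14\sqrt\varepsilon$. Then $m_y\ge m/4$ for both signs.

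*Consequence of the order test.* Let $p_y=\mathbb P(x\in B_y,Z(x)\ne0)$. Any triple with $x\in B_y$, $Z(x)\ne0$ and $x'\in B_{-y}$ violates the order test for $g$. No violation was observed, so (15) gives $p_ym_{-y}\le\varepsilon$. Hence

$$p_y\le4\varepsilon/m.\tag{18}$$

If $\mathbb P(Z=0)=0$, then $p_y\ge m/4$, and (18) contradicts $m>14\sqrt\varepsilon$. This proves the second claim.

*Consequence of the tail test.* Let $k\ge2$ be the largest integer with $k^{-4^k}\ge\varepsilon^{1/4}$. Then $k\asymp L(1/\varepsilon)$. Put $h=1/k$ and $q_y=\mathbb P(x\in B_y,|Z(x)|\ge h)$. Fix $y$, and for $0\le i\le2k$ set

$$s_i=-1+ih,\qquad T_i=T^y(s_i),\qquad b_i=h^{2^i-1}.$$

We have $T_0=b_0=1$ and $T_{2k}=0$. Let $i\ge1$ be the first index with $T_i<b_i$. Since $b_i=hb_{i-1}^2$,

$$T_{i-1}-T_i\ge b_{i-1}/2,\qquad\sqrt{T_i}\le\sqrt h\,b_{i-1},\qquad b_{i-1}\ge\varepsilon^{1/4}.\tag{19}$$

On $B_y$ we have $yZ\ge0$, with $yZ\ge h$ on a subset of mass $q_y$. On $B_{-y}$ we have $yZ\le0$. Consequently,

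$$F_{B_y}^y(s_i)\ge T_i+\frac{q_y}{m_y}(T_{i-1}-T_i),\qquad F_{B_{-y}}^y(s_i)\le T_i.$$

By (15), both sets have empirical mass at least $m/16$. Since $g$ passed the tail test with $g'=g^*$, inequality (16) gives

$$\sqrt{F_{B_y}^y(s_i)}\le\sqrt{T_i}+C\sqrt{\varepsilon/m}.$$

Squaring and using (19) yields $q_y\lesssim\sqrt{hm\varepsilon}+\varepsilon^{3/4}$. Combine this with $q_y\le p_y$, (18), and $h\ge\varepsilon^{1/4}$:

$$q_y\lesssim\min\{\sqrt{hm\varepsilon},\varepsilon/m\}+\varepsilon^{3/4}\lesssim(h\varepsilon^2)^{1/3}.$$

Finally, $\mathcal E(g)\le\sum_y(2hp_y+q_y)$. Together with (17) and (18), this gives

$$\mathcal E(g)\lesssim\min\{\sqrt{m\varepsilon},h\varepsilon/m\}+(h\varepsilon^2)^{1/3}\lesssim(h\varepsilon^2)^{1/3}.\qquad\square$$

*Proof of Theorem 4.* At most $1+\varepsilon^{-1/2}$ classifiers are kept. By Lemma 4, their approximation error is $O(\varepsilon^{2/3})$. Condition on the first block and integrate Theorem 2 over $\delta$. The expected additional error of the selection step is at most

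$$C\Big[\varepsilon^{1/6}\sqrt{\ln(1/\varepsilon)/n}+(\ln n/n)^{2/3}+n^{-1/2}\Big]\lesssim n^{-1/2}.$$

Failure of (15) contributes at most $1/n$. If $d\ge\ln n$, then $\varepsilon\asymp d/n$. Otherwise $\varepsilon^{2/3}\lesssim n^{-1/2}$. In either case, Lemma 4 gives both claims. $\square$

## E Proof of Theorem 5

With $Z=\eta-1/2$, the risk is $R(g)=1/2-\mathbb E[Zg]$. Put $\epsilon=d/n$. We use the squared Hellinger distance

$$H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}.$$

It is subadditive over products and does not increase under mappings, and total variation is at most $H$ [11].

A *cell model* is a law of $(J,Z)$, where $J$ indexes a shattered ball and $|Z|\le1/2$. In its *ideal experiment*, each instance independently draws $(J,Z)$, and then draws $x$ uniformly from ball $J$, independently of $Z$. A pair is annotated with $Z'-Z$. The first lemma realizes this experiment approximately by genuine posterior functions.

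**Lemma 5.** *Fix a cell model, a learner $\widehat g$, a classifier $g_0$ and $\rho>0$. There is a distribution under which $(J,\eta(x)-1/2)$ has the prescribed law and*

$$\mathbb ER(\widehat g)-R(g_0)\ge\mathbb E_{\rm ideal}\big[Z_0(g_0(x_0)-\widehat g(x_0))\big]-\rho,$$

*where $(x_0,Z_0)$ is an independent test instance.*

*Proof.* Give each ball its prescribed mass, spread uniformly. Choose a function $U(x)$ that is uniform on $[0,1)$ within every ball. Let $Q_j$ be the quantile function of $Z$ given $J=j$. For an integer $M$ and phases $\phi_0,\dots,\phi_{M-1}\in[0,1)$, set

$$\eta(x)=\tfrac12+Q_{J(x)}\big((MU(x)+\phi_{\lfloor MU(x)\rfloor})\bmod1\big).$$

Every choice of phases gives the prescribed law. Now draw the phases independently and uniformly. With probability at least $1-(2n+1)^2/M$, the training and test instances all use distinct phases. Given such instances, the arguments of the quantile functions are independent and uniform.

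The phase-averaged experiment is therefore within total variation $(2n+1)^2/M$ of the ideal one. The integrand in the statement is bounded, so for large $M$ some choice of phases satisfies the claim. $\square$

Next we construct a bounded variable that conceals small shifts. Let $K\ge1$ be an integer, $h=1/(16K)$ and $\gamma,\tau\in(0,1]$. Let $W$ take the values $h,0,-h$ with probabilities $\gamma(1+\tau)/2$, $1-\gamma$ and $\gamma(1-\tau)/2$, respectively.

**Lemma 6.** *If $\gamma\ge2^{-2^K}$, there is a variable $V\in[1/8,3/8]$, independent of $W$, with*

$$H^2(V+W,V-W)\le200\gamma^2\tau^2/K^2.$$

*Proof.* Define the nondecreasing sequence

$$f(j)=\begin{cases}j^2,&1\le j\le K,\\2^{-2^{|j|}},&-K\le j\le0,\\0,&j<-K.\end{cases}$$

Let $\nu_i=f(K-|i|)$. Set $V=1/4+hI$, where $\mathbb P(I=i)$ is proportional to $\nu_i$. Then $|I|\le2K$, and the normalizing constant is at least $K^3/3$. The unnormalized masses $p_i,q_i$ of $I\pm W/h$ satisfy

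$$p_i-q_i=\gamma\tau(\nu_{i-1}-\nu_{i+1}),\qquad p_i+q_i=2(1-\gamma)\nu_i+\gamma(\nu_{i-1}+\nu_{i+1}).$$

For $0<|i|\le2K$, monotonicity gives $p_i+q_i\ge\nu_i$. With $j=K-|i|$, we also have

$$(f(j+1)-f(j-1))^2\le16f(j).$$

Indeed, this is an equality for $j\ge2$, is immediate for $j\in\{0,1\}$, and follows from $f(j+1)^2=f(j)$ for $j<0$. Each of these $4K$ indices thus contributes at most $16\gamma^2\tau^2$ to $\sum_i(p_i-q_i)^2/(p_i+q_i)$.

Each index with $|i|=2K+1$ contributes $\gamma\tau^2f(-K)\le\gamma^2\tau^2$. All other indices contribute zero. Dividing the total $(64K+2)\gamma^2\tau^2$ by $K^3/3$ proves the claim. $\square$

**Lemma 7.** *Suppose that $m\in(0,1]$ and*

$$\gamma\ge2^{-2^K},\qquad m^2\gamma\tau^2\le\epsilon,\qquad m\gamma^2\tau^2\le K^2\epsilon.\tag{20}$$

*Then $\mathfrak M(\mathcal P_{\bar A})\gtrsim m\gamma\tau/K$ whenever $\bar A\ge m\gamma(1-\tau)/K$. If $\gamma=\tau=1$, the bound also holds for $\mathcal P_0^\circ$.*

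*Proof.* Let $k=\lfloor d/2\rfloor-1\ge d/5$ and $\bar m=10^{-4}m$. Use $2k$ *hard* balls indexed by $(l,\pm)$, each of mass $\bar m/(2k)$. Use two *background* balls, each of mass $(1-\bar m)/2$.

For $\omega\in\{\pm1\}^k$, let $Z$ have the law of $\pm\omega_lW$ on ball $(l,\pm)$, and the laws of $V$ and $-V$ on the background balls. Then $\mathbb EZ=0$, so $\pi_+=1/2$. Choose $g_\omega\in\mathcal G$ equal to the sign of $\mathbb E[Z\mid J]$ on these balls. It satisfies

$$A\le\mathcal E(g_\omega)=\bar m\gamma h(1-\tau)\le\bar A.$$

If $\gamma=1$, then $Z$ never vanishes. Since $R(g^*)\le R(g_\omega)$, Lemma 5 allows us to bound the error relative to $g_\omega$ in the ideal experiment.

In that experiment, locations within the balls carry no information, and the law of $(J,J')$ does not depend on $\omega$. Flipping $\omega_l$ affects only pairs that meet one of the balls $(l,\pm)$. There are two cases.

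- Both members are hard. Such pairs have probability at most $2\bar m^2/k$, and their conditional squared Hellinger distance is at most $2H^2(W,-W)\le4\gamma\tau^2$.
- One member is in the background. Such pairs have probability at most $2\bar m/k$. Up to a known sign, the two laws of $c$ are those of $V\pm W$, so Lemma 6 applies.

By (20), the squared Hellinger distance between the two sample laws is at most

$$\frac nk\Big(8\bar m^2\gamma\tau^2+\frac{400\bar m\gamma^2\tau^2}{K^2}\Big)\le2040\cdot10^{-4}<\frac14.$$

Their total variation distance is thus at most $1/2$.

Let $\widehat\omega_l\in[-1,1]$ be half the difference between the averages of $\widehat g$ on balls $(l,+)$ and $(l,-)$. The background balls contribute nonnegatively to the ideal error, which is therefore at least

$$\frac{\bar m\,\mathbb EW}{k}\sum_{l=1}^k\mathbb E_\omega[1-\omega_l\widehat\omega_l].\tag{21}$$

Averaged over uniform $\omega$, each expectation is at least $1/2$ by the total variation bound. Since $\mathbb EW=\gamma\tau h$, the lemma follows. $\square$

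*Proof of Theorem 5.* It suffices to establish each term separately, since a maximum of finitely many terms is comparable to their sum. For $s\in(0,1]$, let $K(s)$ be the least positive integer with $2^{-2^{K(s)}}\le s$. This function is nonincreasing, and $K(s)\asymp L(1/s)$. Moreover, $sK(s)^2\le1$, by minimality and the inequality $K^2\le2^{2^{K-1}}$.

**The term $\epsilon^{3/4}$.** Apply Lemma 7 with $\gamma=\tau=1$, $m=\sqrt\epsilon$ and $K=\lceil\epsilon^{-1/4}\rceil$.

**The term $\epsilon^{2/3}L(1/\epsilon)^{-1/3}$.** Take

$$K=K(\epsilon^{1/3}),\qquad m=K^{-2/3}\epsilon^{1/3},\qquad\gamma=K^{4/3}\epsilon^{1/3},\qquad\tau=1.$$

Then $\gamma\le1$, conditions (20) hold, $A=0$, and $m\gamma/K=K^{-1/3}\epsilon^{2/3}$.

**The term involving $\bar A$.** Take

$$K=K(\sqrt{\bar A}),\quad m=\sqrt{\bar A/K},\quad\gamma=\sqrt{\bar AK^3},\quad\tau=\min\{1,\epsilon^{1/2}\bar A^{-3/4}K^{-1/4}\}.$$

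Then $\gamma\le1$, conditions (20) hold, and $m\gamma/K=\bar A$. If $\tau<1$, Lemma 7 gives the desired order $(\bar A/K)^{1/4}\sqrt\epsilon$.

If $\tau=1$, then $\bar A\le K^{-1/3}\epsilon^{2/3}$. Hence $K\ge K(\epsilon^{1/3})$ and $(\bar A/K)^{1/4}\sqrt\epsilon\le K^{-1/3}\epsilon^{2/3}$. The preceding bound then already covers this term.

**The term $n^{-1/2}$.** Let $s=\iota/\sqrt n$ for a small absolute constant $\iota>0$. For $\omega\in\{\pm1\}$, give three balls the masses and constant values of $Z$

$$\big(\tfrac12,\ \tfrac14-2\omega s,\ \tfrac14+2\omega s\big)\qquad\text{and}\qquad\big(\omega s,\ \omega s+\tfrac14,\ \omega s-\tfrac14\big),$$

respectively. Both distributions belong to $\mathcal P_0^\circ$, and $c$ is the same function of $(J,J')$ under both. The squared Hellinger distance between the sample laws is $O(ns^2)$, which is at most $1/4$ for small $\iota$. The excess risk is at least $\frac s2(1-\omega\bar g)$, where $\bar g$ is the average of $\widehat g$ on the first ball. Averaging over $\omega$ gives at least $s/4$.

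**The noise term.** Put all the mass equally on the $2k$ hard balls, and replace $W$ by the constant $\iota\sigma\sqrt\epsilon$. These distributions belong to $\mathcal P_0^\circ$. Draw $c\in\{\pm\sigma\}$ with

$$\mathbb P(c=\sigma\mid x,x')=\tfrac12+\frac{Z(x')-Z(x)}{2\sigma}\in[\tfrac14,\tfrac34].$$

Then (6) holds. Flipping $\omega_l$ changes this probability by at most $2\iota\sqrt\epsilon$, on pairs of probability at most $2/k$. The squared Hellinger distance between the sample laws is therefore $O(\iota^2)$. For small $\iota$, (21) with $\bar m=1$ gives the lower bound $\iota\sigma\sqrt\epsilon/2$. $\square$

## F Proof of Theorem 6

Let $k=\lfloor d/2\rfloor-1$, $p=1/(4k)$ and $s=1/(50\sqrt{np})$. Give $2k$ hard balls mass $p$ each, with $Z=s$ on half of them and $Z=-s$ on the others. Give two further balls mass $1/4$ each, with $Z=\pm1/4$. For $n\ge Cd$, we have $s\le1/8$, and the distribution belongs to $\mathcal P_0^\circ$.

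Since $\pi_+=1/2$,

$$\widehat R_{\rm CD}(g)=\frac12-\frac1{2n}\sum_{i=1}^nc_i\big(g(x_i')-g(x_i)\big).$$

On a ball $B$, every minimizer over $\mathcal G_d$ takes the sign of $\sum_iY_i$ whenever this sum is nonzero, where $Y_i=c_i(\mathbf 1_B(x_i')-\mathbf 1_B(x_i))$.

If $Z=s$ on $B$, then $\mathbb EY_i=2ps$ and $|Y_i-\mathbb EY_i|\le1$. Pairs joining $B$ to the two further balls give $\mathbb EY_i^2\ge p/16$, so $\operatorname{Var}(Y_i)\ge p/32$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$\mathbb P\Big(\sum_iY_i<0\Big)\ge\Phi\big(-2\sqrt{32}\,s\sqrt{np}\big)-\frac C{\sqrt{np}}\ge\frac14$$

once $n/d$ exceeds an absolute constant. The case $Z=-s$ is symmetric. The hard balls have total mass $1/2$, and a wrong sign costs $2s$. Hence $\mathbb E\,\mathcal E(\widehat g_{\rm CD})\ge s/4\gtrsim\sqrt{d/n}$. $\square$

## G Limitations

The procedures compare pairs of models and may require time exponential in $d$. Their constants have not been optimized, and we have not evaluated them experimentally. For positive approximation error, an iterated logarithm separates the upper and lower bounds. For general VC classes, the upper bounds also incur the factor $\ln(n/V)$ in $d$. The lower bounds concern the 0-1 and hinge losses, so particular other losses may permit faster rates. Finally, Theorem 3 assumes conditionally unbiased noise, and Theorem 4 requires exact confidence differences.
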